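# Sharp exponents for the difference in sampling efficiency between the Andersen thermostat and Langevin dynamics

Claude

*Autonomous unpublished manuscript*

## Abstract

For a harmonic oscillator, the shortest energy correlation times of the Andersen thermostat and Langevin dynamics differ by a factor of √2. We determine how far this comparison extends to smooth potentials that have a Hessian of norm at most one and satisfy a Poincaré inequality. Let $t_A$ and $t_L$ be the correlation times of the two continuous-time dynamics, maximized over observables even in the momenta and then minimized over the thermostat parameter. We prove that $c\,t_L^{1/2}\le t_A\le C\,t_L^{3/2}$, with constants independent of the dimension. Both exponents are optimal up to logarithmic factors. They are attained by nonconvex systems of high dimension in which the slow observable may be taken to be the potential energy or the Hamiltonian. For the slowest observable, the exponent 3/2 is already attained in one dimension. The ratio of the optimal collision frequency to the optimal friction coefficient is also unbounded.

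## I. Introduction

The efficiency of a constant temperature molecular dynamics simulation depends on the time interval that the integrator permits and on the time that the dynamics needs to decorrelate. Zhang, Liu, Chen, Zheng, Yan, and Liu [1] showed that the "middle" scheme improves the first quantity in much the same way for several thermostats. In their Appendix B they computed the second for a harmonic oscillator of frequency $\omega$. The minimal correlation time of the potential energy or the Hamiltonian is $\sqrt2/\omega$ for the Andersen thermostat [2] and $1/\omega$ for Langevin dynamics, and the optimal parameters also differ by $\sqrt2$. They concluded that the two thermostats are comparable in efficiency. They also suggested, with numerical support, that the ratio of optimal parameters stays near $\sqrt2$ for general systems.

Rigorous estimates have so far treated the two thermostats in parallel. Let $\lambda$ be the spectral gap of overdamped Langevin dynamics. For convex potentials, both thermostats can be tuned to relax in a time of order $\lambda^{-1/2}$ [3,4], and Eberle and Lörler [5] showed that this order cannot be improved. For nonconvex potentials with bounded Hessian, the general upper bound is of order $\lambda^{-1}$ for both [3,4]; see also Refs. [6,7]. These results allow a quadratic difference in either direction, but do not show that any difference occurs. Strong and weak collision models have long been compared in reaction rate theory [8,9]. We know of no earlier polynomial separation between the optimally tuned dynamics, and no general comparison better than the quadratic one.

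The purpose of this paper is to find the exact exponents. They are not symmetric: Langevin dynamics can be quadratically slower, whereas the Andersen thermostat can lose only a power 3/2. Section II defines the thermostats and states the results. Section III proves the comparison for a general system. Section IV constructs the examples, and Section V concludes. Four technical proofs are given in the appendices.

## II. Two thermostats and their correlation times

Take unit masses and $\beta=1$, so that $H=|p|^2/2+U(x)$ on $\mathbb R^{2d}$. We write $\langle\cdot\rangle$, $\langle\cdot,\cdot\rangle$, and $\|\cdot\|$ for the mean, inner product, and norm in the canonical ensemble. The Maxwell average over $p$ is $\Pi$, and
$$\mathcal L=p\cdot\nabla_x-\nabla U\cdot\nabla_p$$
is the antisymmetric Liouville operator. "Even" and "odd" refer to $p\to-p$ unless stated otherwise.

We call $U$ *regular* if it is smooth, $e^{-U}$ is integrable, the operator norm of $\nabla^2U$ is everywhere at most 1, and $\mathcal D=-\Delta+\nabla U\cdot\nabla$ has a spectral gap $\lambda>0$. The bound on the Hessian fixes the unit of time. The Cramér–Rao inequality gives $\operatorname{Var}x_1\ge1$, so $\lambda\le1$.

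### 1. Langevin dynamics

For friction coefficient $\gamma$, the generator is $\mathcal L-\gamma S_L$, where $S_L=-\Delta_p+p\cdot\nabla_p$.

### 2. Andersen thermostat

Partition the momentum components into blocks, and redraw each block from the Maxwell distribution at rate $\nu$. The generator is $\mathcal L-\nu S_A$, where $S_A=\sum_B(1-\Pi_B)$ and $\Pi_B$ averages over block $B$. One block per particle gives Eq. (12) of Ref. [1]. A single block gives their Eq. (13), also known as randomized Hamiltonian Monte Carlo. Our results hold for every partition.

Both operators are diagonal in the Hermite polynomials of $p$, and
$$1-\Pi\le S_A\le S_L. \tag{1}$$
When a statement applies to both thermostats, we write $\mathcal G=\mathcal L-\kappa S$.

### 3. Correlation times and main results

For a nonconstant even observable $F\in L^2$, define
$$\tau_F(\kappa)=\lim_{z\downarrow0}\int_0^\infty e^{-zt}\,\frac{\operatorname{Cov}(F,e^{t\mathcal G}F)}{\operatorname{Var}F}\,dt,\qquad \tau_*(\kappa)=\sup_F\tau_F(\kappa). \tag{2}$$
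The limit exists by Lemma 1 below. The choices $F=U,H$ give the times $\tau_{UU},\tau_{HH}$ of Ref. [1]. Put
$$t_A=\inf_\nu\tau_*^A(\nu),\qquad t_L=\inf_\gamma\tau_*^L(\gamma).$$
The symbols $\lesssim$ and $\asymp$ hide absolute constants. The letter $T$ denotes a time scale, not the temperature.

**Theorem 1.** *For every regular potential in every dimension,*
$$t_L\le14\,t_A^2,\qquad t_A\lesssim t_L^{3/2}.$$

The first inequality follows from estimates of a known type. The second is the main general bound.

**Theorem 2.** *For every sufficiently large $T$ there are two regular potentials, in a sufficiently large dimension depending on $T$, with the following properties for both $F=U$ and $F=H$.*

*(a) For the first, $t_A\lesssim T\log T$, whereas $\tau_F^L(\gamma)\gtrsim T^2$ for every $\gamma>0$.*

*(b) For the second, $t_L\lesssim T$, whereas $\tau_F^A(\nu)\gtrsim T^{3/2}/\sqrt{\log T}$ for every $\nu>0$. Moreover, if $\nu$ and $\gamma$ minimize $\tau_F^A$ and $\tau_F^L$ to within a factor of two, then $\nu/\gamma\gtrsim\sqrt T/\log T$.*

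**Theorem 3.** *For every sufficiently large $T$ there is a regular potential in one dimension with $t_L\lesssim T$ and $t_A\gtrsim T^{3/2}/\sqrt{\log T}$.*

## III. Comparison for a general system

### 1. A variational formula

Write $\|g\|_+^2=\langle g,Sg\rangle$, and $\|r\|_-^2=\langle r,S^{-1}r\rangle$ when $\Pi r=0$. For even $g$, put
$$\mathcal E_\kappa(g)=\kappa\|g\|_+^2+\kappa^{-1}\|\mathcal Lg\|_-^2 .$$
The next lemma is a form of the standard variational principle for nonreversible generators [10]. It is proved in Appendix A.

**Lemma 1.** *For a smooth potential with bounded Hessian and integrable $e^{-U}$,*
$$\tau_F(\kappa)=\sup_g\frac{\operatorname{Cov}(F,g)^2}{\operatorname{Var}F\;\mathcal E_\kappa(g)},\qquad \tau_*(\kappa)=\sup_g\frac{\operatorname{Var}g}{\mathcal E_\kappa(g)}. \tag{3}$$
*The suprema may be taken over nonconstant even $g\in C_c^\infty$, or over all nonconstant even $g\in C^1$ with $g,\nabla_pg,\mathcal Lg\in L^2$.*

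For $g=g(x)$ we have $\mathcal E_\kappa(g)=\|\nabla g\|^2/\kappa$. For $g=H$ we have $\mathcal E_\kappa(H)\le\kappa d$ and $\operatorname{Var}H\ge d/2$. The Poincaré inequality ensures that $H\in L^2$. Hence, for either thermostat,
$$\tau_*(\kappa)\ge\max\{\kappa/\lambda,\ 1/(2\kappa)\}\ge(2\lambda)^{-1/2}. \tag{4}$$

### 2. The quadratic bound

We use the basic estimate of $L^2$ hypocoercivity [6,7] in the following form.

**Lemma 2.** *Suppose that $\nabla^2U\ge-\omega^2$ with $\omega\ge1$. For even $g\in C_c^\infty$, put $\varphi=(1+\mathcal D)^{-1}\Pi g$. Then*
$$\delta:=\big(\|\Pi g-\varphi\|^2+\|\nabla\varphi\|^2\big)^{1/2}\le\|\mathcal Lg\|_-+\sqrt2\,\omega\|(1-\Pi)g\|. \tag{5}$$

*Proof.* Since $\Pi g-\varphi=\mathcal D\varphi$, we have $\delta^2=\langle\Pi g,\mathcal D\varphi\rangle$. Pair the identity
$$\mathcal L(p\cdot\nabla\varphi)=-\mathcal D\varphi+(pp^{\mathsf T}-1):\nabla^2\varphi$$
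with $g$. This gives
$$\delta^2\le\|\mathcal Lg\|_-\|\nabla\varphi\|+\sqrt2\,\|(1-\Pi)g\|\,\|\nabla^2\varphi\|,$$
where the last norm is the $L^2$ Hilbert–Schmidt norm. Bochner's formula gives $\|\nabla^2\varphi\|^2\le\|\mathcal D\varphi\|^2+\omega^2\|\nabla\varphi\|^2\le\omega^2\delta^2$. ∎

For a regular potential, the spectral theorem gives $\delta^2\ge(\lambda/2)\operatorname{Var}\Pi g$. Equation (5) gives $\delta^2\le3\mathcal E_1(g)$. Thus $\operatorname{Var}g\le7\mathcal E_1(g)/\lambda$, that is,
$$\tau_*(1)\le7/\lambda. \tag{6}$$
Equations (4) and (6) prove $t_L\le14t_A^2$.

### 3. The exponent 3/2

The improvement rests on a regularity estimate that is uniform in the dimension and in small friction. It is proved in Appendix B.

**Lemma 3.** *Let $U$ be regular and $0<z,\gamma\le1$. Let $F=F(x)$ be smooth with $F,\nabla F\in L^2$. Then $u=(z+\gamma S_L-\mathcal L)^{-1}F$ satisfies*
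$$\gamma\|S_Lu\|^2\le6\,(\|\nabla_pu\|+\|\nabla F\|)^2. \tag{7}$$

Fix $\gamma$ with $T:=\tau_*^L(\gamma)<\infty$. By Eq. (4), $T\ge2^{-1/2}$ and $\gamma\ge1/(2T)$. We must show that $t_A\lesssim T^{3/2}$. If $\gamma\ge1$, Eqs. (4) and (6) give $t_A\le7T$, so assume $\gamma<1$.

Take an even $g\in C_c^\infty$ and put
$$a=\|(1-\Pi)g\|,\qquad b=\|S_L^{-1/2}\mathcal Lg\|.$$
Let $\varphi$ be as in Lemma 2 and $F=\varphi-\langle\varphi\rangle$. Then $\|g-\varphi\|+\|\nabla F\|\lesssim a+b$. For $u$ as in Lemma 3 and small $z$,
$$z\|u\|^2+\gamma\|\nabla_pu\|^2=\langle F,u\rangle\le2T\|F\|^2 .$$
Together with Eq. (7), this yields
$$z\|u\|\to0,\qquad\|\nabla_pu\|\le2T\|F\|,\qquad\gamma\|S_Lu\|\lesssim\sqrt T\,\|F\|+a+b .$$

Now pair the equation for $u$ with $g$:
$$\langle F,g\rangle=z\langle u,g\rangle+\gamma\langle S_Lu,(1-\Pi)g\rangle+\langle u,\mathcal Lg\rangle .$$
The last term is at most $b\|\nabla_pu\|$ in absolute value. Since $\|F\|^2=\langle F,g\rangle+\langle F,\varphi-g\rangle$, letting $z\to0$ gives
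$$\|F\|^2\lesssim(\sqrt T\,a+Tb)\|F\|+a(a+b).$$
Consequently
$$\operatorname{Var}g\lesssim Ta^2+T^2b^2. \tag{8}$$
By Eq. (1), the right-hand side is at most $T^{3/2}\mathcal E^A_\nu(g)$ for $\nu=T^{-1/2}$. Lemma 1 completes the proof of Theorem 1. ∎

## IV. Examples

All examples use one mechanism. A particle falls from a shelf into a well of depth $D$ and returns after a time of order $\log D$. Its speed in the well is of order $\sqrt D$, so Langevin noise changes its energy by about $\sqrt{\gamma D}$. An Andersen collision during the trip has probability only about $\nu\log D$. We now turn this picture into estimates.

### 1. A deep well with shelves

Let $T$ be large, $y_0\in\{2\sqrt T,2T\}$, and $\alpha\in\{1,1/T\}$. Take the odd function that equals $\min\{y,\max(\alpha,y_0-y)\}$ for $y\ge0$. Smooth it with an even mollifier supported in $[-\alpha,\alpha]$, and call the result $V'$. Set $V(0)=0$. Then $|V''|\le1$, and $V'=\alpha$ on the *shelf* $y\ge y_0$. Put
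$$D=V(y_0)\asymp y_0^2,\qquad\rho=e^{-D},\qquad\varepsilon=p^2/2+V(y)-D .$$

In formulas for a single particle, averages and operators refer to $V$. Its canonical distribution has density $\asymp\rho e^{-\varepsilon}$. On $[0,y_0]$, the depth satisfies
$$\Delta(y):=D-V(y)\asymp(y_0-y)(\alpha+y_0-y).$$

For $0\le y\le y_0$ we have $\int_y^{y_0}e^{-V}\lesssim e^{-V(y)}$. Integration by parts therefore gives the Hardy inequality
$$\int_{-y_0}^{y_0}(\varphi-\varphi(0))^2e^{-V}\lesssim\int_{-y_0}^{y_0}\varphi'^2e^{-V}. \tag{9}$$
For $\alpha=1$ the same argument works on the whole line, so the spectral gap of $V$ is $\gtrsim1$. For $\alpha=1/T$ it gives a positive gap.

For $1\le\ell\le y_0/2$, let $c_\ell(y)=c((y_0-y)/\ell)$. Here $c$ is a fixed smooth cutoff with values in $[0,1]$, equal to 1 on $(-\infty,1]$ and to 0 on $[2,\infty)$. Write $\partial_p^*=-\partial_p+p$. For Langevin dynamics, $\|\partial_p^*J\|_-\le\|J\|$.

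**Lemma 4.** *The set $\{|y|\le y_0,\ \varepsilon\ge-1\}$ has probability $\lesssim\rho\log T$.*

*Let $k$ be a fixed smooth function that vanishes on $(-\infty,1]$, with $k,k'$ bounded. Let $u=c_\ell\,k(\varepsilon)$ or $u=\operatorname{sign}(p)\,c_\ell\,k(\varepsilon)$. On $0\le y\le y_0$, with norms restricted to this region,*
$$\|\partial_pu\|^2\lesssim\rho\ell^2,\qquad\mathcal Lu=\partial_p^*J+j(y),\qquad\|J\|^2\lesssim\rho/\ell^2. \tag{10}$$
*In the even case $j=0$. In the odd case $j$ is smooth and supported in the support of $c_\ell'$, and $\|j\|^2+\|j'\|^2\lesssim\rho e^{-c_1\ell^2}$ for an absolute constant $c_1>0$.*

The proof is in Appendix C. Below, $k_1\ge0$ is a fixed smooth function supported in $(1,5)$ and equal to 1 on $[2,4]$.

### 2. A one-dimensional system: proof of Theorem 3

Take $U=V$ with $\alpha=1/T$ and $y_0=2\sqrt T$. The shelves have probability $\asymp\rho T$.

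**a) Andersen thermostat.** A bump of width $T$ on a shelf shows that $\lambda\lesssim T^{-2}$. By Eq. (4), $\tau_*^A(\nu)\gtrsim\nu T^2$.

Next let $g$ be a smooth function of $\varepsilon$ with values in $[0,1]$, equal to 0 for $\varepsilon\le-1$ and to 1 for $\varepsilon\ge0$. Then $\mathcal Lg=0$ and $\operatorname{Var}g\gtrsim\rho T$. Since $(1-\Pi)g$ vanishes on the shelves, Lemma 4 gives $\mathcal E_\nu(g)\lesssim\nu\rho\log T$. Therefore
$$\tau_*^A(\nu)\gtrsim\nu T^2+\frac{T}{\nu\log T}\gtrsim\frac{T^{3/2}}{\sqrt{\log T}} .$$

**b) Langevin dynamics.** Let $g\in C_c^\infty$ be even, with $a=\|\partial_pg\|$ and $b=\|\mathcal Lg\|_-$. Put $\tilde g=g-\varphi(0)$, with $\varphi$ from Lemma 2. By Eqs. (5) and (9), the norm of $\tilde g$ on $|y|\le y_0$ is $\lesssim a+b$.

We bound its norm on the right shelf by duality. For $\Phi\in C_c^\infty((y_0,\infty))$, put
$$h(y)=-\int_y^\infty e^{-\alpha(t-y)}\Phi(t)\,dt,\qquad y\ge y_0 .$$
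Then $h'-\alpha h=\Phi$. Young's inequality and the Cauchy–Schwarz inequality give, with norms on the shelf,
$$\|h\|\le2T\|\Phi\|,\qquad\|h'\|\le3\|\Phi\|,\qquad\rho\,h(y_0)^2\lesssim T\|\Phi\|^2. \tag{11}$$

Let $k$ be the multiple of $k_1$ for which $\chi(p)=\operatorname{sign}(p)k(p^2/2)$ satisfies $\langle p\chi\rangle=\langle\chi'\rangle=1$. With $\ell=\sqrt T$, define
$$w=\begin{cases}h(y)\chi(p),&y\ge y_0,\\ h(y_0)\operatorname{sign}(p)\,c_\ell(y)k(\varepsilon),&y\le y_0 .\end{cases}$$
This function is Lipschitz and compactly supported. By Eqs. (10) and (11), $\|\partial_pw\|\lesssim T\|\Phi\|$.

On the shelf, $\mathcal Lw=h'p\chi-\alpha h\chi'$. This is $\Phi$ plus a term with zero Maxwell average and norm $\lesssim\|\Phi\|$. On $0\le y\le y_0$ we have $\mathcal Lw=h(y_0)(\partial_p^*J+j)$, where $|h(y_0)|(\|J\|+\|j\|)\lesssim\|\Phi\|$. The identity $\langle\tilde g,\mathcal Lw\rangle=-\langle\mathcal Lg,w\rangle$ therefore gives
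$$|\langle\tilde g,\Phi\rangle|\lesssim(a+Tb)\|\Phi\| .$$
This bounds $\Pi\tilde g$ on the right shelf. The left shelf is treated in the same way, and $\|(1-\Pi)g\|\le a$. Hence
$$\operatorname{Var}g\lesssim a^2+T^2b^2=T\,\mathcal E_{1/T}(g),$$
and $\tau_*^L(1/T)\lesssim T$. ∎

### 3. A coordinate coupled to a bath: proof of Theorem 2

The shelves have very small probability, so in the preceding example they hardly affect the variance of $U$. To make the energy itself slow, we couple many copies of the well to one soft coordinate, as in the oscillator bath models of Zwanzig [11]. The following proposition reduces the problem to a single copy. It is proved in Appendix D.

**Proposition 5.** *Take $\alpha=1$. Let $\sigma(y,p)$ be smooth and odd in $p$, with polynomially bounded derivatives, and put*
$$f=\Pi\mathcal L\sigma,\qquad r=f-\mathcal L\sigma .$$
*Suppose that $f$ has compact support, $\|f'\|\lesssim1$, and $\langle V,f\rangle\asymp1/T$. Let $\mathcal S$ be a finite set of nonnegative even functions $s\in C_c^\infty(\mathbb R^2)$ with $\langle s,f\rangle\ge\langle s\rangle>0$.*

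*For large $T$ there is a smooth potential $U$, with Hessian of norm $\lesssim1$ and positive spectral gap, such that for either thermostat and $F\in\{U,H\}$,*
$$\tau_*(\kappa)\lesssim\kappa^{-1}\big(1+\|\sigma\|^2+T^2\|r\|_-^2\big)+\kappa T^2\big(1+\|\sigma\|_+^2\big), \tag{12}$$
$$\tau_F(\kappa)\gtrsim\kappa T^2+\kappa^{-1}, \tag{13}$$
$$\tau_F(\kappa)\gtrsim T^2\langle s,f\rangle^2/\mathcal E_\kappa(s)\qquad(s\in\mathcal S,\ T^{-2}\le\kappa\le1). \tag{14}$$
*The norms and forms on the right refer to one particle with the same type of thermostat.*

Replacing $U(x)$ by $U(x/\omega)$ multiplies all correlation times by $\omega$ and divides the thermostat parameters by $\omega$. An absolute constant $\omega$ thus makes this potential regular without affecting the orders below.

We build $\sigma$ from two pieces. For the first, fix a smooth, nonzero $f_0\ge0$ supported in $[1,2]$, and set
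$$\sigma_0=-\int_0^pf_0(\varepsilon-t^2/2)\,dt,\qquad\text{so that}\qquad\mathcal L\sigma_0=V'f_0(V-D).$$
The function $\sigma_0$ is bounded, and $|\partial_p\sigma_0|\lesssim1+p^2$. For $|y|\le y_0$ it equals $\operatorname{sign}(p)k(\varepsilon)$, where $k(\varepsilon)=-\int_0^\infty f_0(\varepsilon-t^2/2)\,dt$ satisfies the assumptions of Lemma 4.

For the second piece, fix a smooth, nonzero $v(y)$ supported in $[-1,1]$ with $yv(y)\ge0$. Put $\sigma_1=-v(y)p$. Then $f_1:=\Pi\mathcal L\sigma_1=V'v-v'$ satisfies $\langle V,f_1\rangle=\langle V',v\rangle\asymp1$. The contributions of $\sigma_1$ to all norms in Proposition 5 are $\lesssim1$.

**a) The Andersen thermostat is faster.** Take $y_0=2T$ and
$$\sigma=\rho^{-1/2}\sigma_0+\sigma_1/T,\qquad f=\rho^{-1/2}V'f_0(V-D)+f_1/T .$$
The first term of $f$ is odd in $y$, so $\langle V,f\rangle\asymp1/T$. Also $\|f'\|\lesssim1$. For the Andersen thermostat, $\|\sigma\|_+^2=\|\sigma\|^2\lesssim\log T$ and $\|r\|_-\lesssim1/T$. Equation (12) gives
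$$\tau_*^A(1/T)\lesssim T\log T .$$

For Langevin dynamics, let $\mathcal S$ consist of $s_\ell=\rho^{-1/2}c_\ell\,k_1(\varepsilon)$ for the integers $1\le\ell\le T$. These functions vanish for $y\le0$. They satisfy $\langle s_\ell,f\rangle\gtrsim1$, while $\langle s_\ell\rangle\lesssim\sqrt\rho\log T$. On the shelf $\mathcal Ls_\ell=0$, and the norm of $\partial_ps_\ell$ there is $\lesssim1$. Lemma 4 therefore gives
$$\mathcal E_\gamma(s_\ell)\lesssim\gamma\ell^2+1/(\gamma\ell^2).$$
For $T^{-2}\le\gamma\le1$, choose $\ell=\lfloor\gamma^{-1/2}\rfloor$. Equation (14) gives $\tau_F^L(\gamma)\gtrsim T^2$. For all other $\gamma$, Eq. (13) gives the same bound. This proves part (a).

**b) Langevin dynamics is faster.** Take $y_0=2\sqrt T$, $\ell=\sqrt T$, and
$$\sigma=(T\rho)^{-1/2}c_\ell\,\sigma_0+\sigma_1/T,\qquad f=(T\rho)^{-1/2}\big(f_0(y-y_0)+j\big)+f_1/T,$$
with $j$ from Lemma 4. The first term of $f$ makes an exponentially small contribution to $\langle V,f\rangle$. Thus $\langle V,f\rangle\asymp1/T$, and again $\|f'\|\lesssim1$.

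For Langevin dynamics, Eq. (10) gives $\|\sigma\|\le\|\sigma\|_+\lesssim1$ and $\|r\|_-\lesssim1/T$. By Eq. (12),
$$\tau_*^L(1/T)\lesssim T .$$

For the Andersen thermostat, take the single function $s=\rho^{-1/2}k_1(\varepsilon)$. Its mean is exponentially small, and $\langle s,f\rangle\gtrsim T^{-1/2}$. Since $\mathcal Ls=0$, we have $\mathcal E_\nu(s)\le\nu\|s\|^2\lesssim\nu\log T$. Equations (13) and (14) give
$$\tau_F^A(\nu)\gtrsim\nu T^2+\frac T{\nu\log T}\qquad(T^{-2}\le\nu\le1), \tag{15}$$
and $\tau_F^A(\nu)\gtrsim T^2$ for all other $\nu$. This proves the lower bound in part (b).

Finally, a nearly optimal $\gamma$ has $\tau_F^L(\gamma)\lesssim T$, so $\gamma\lesssim1/T$ by Eq. (13). A nearly optimal $\nu$ has $\tau_F^A(\nu)\lesssim T^{3/2}$ by Theorem 1, so $\nu\gtrsim T^{-1/2}/\log T$ by Eq. (15). ∎

## V. Concluding remarks

The harmonic comparison of Ref. [1] extends to all regular potentials with exponents 2 and 3/2, and neither exponent can be lowered. In particular, no universal constant relates the optimal values of $\tau_{UU}$, those of $\tau_{HH}$, or the optimal thermostat parameters. In the example of Theorem 2(a), the Andersen thermostat achieves the full square-root acceleration up to a logarithm. No friction coefficient lets Langevin dynamics accelerate by more than logarithmic factors there.

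These results concern the continuous-time dynamics that the middle scheme approximates, and they do not contradict the numerical tests of Ref. [1]. We have not estimated the dimension in Theorem 2, and the construction makes it very large. It remains open whether the exponent 2 is attained in a fixed dimension, and which logarithmic factors are optimal.

## Appendix A. Proof of Lemma 1

The space $C_c^\infty$ is a core for $\mathcal G$. For Langevin dynamics this holds for every smooth potential (Ref. [12], Proposition 5.5). For the Andersen thermostat, the Hamiltonian flow is complete and preserves $C_c^\infty$, and $S_A$ is bounded.

Let $F$ be even with mean zero, and let $u=(z-\mathcal G)^{-1}F$. Its even and odd parts satisfy
$$(z+\kappa S)u_e-\mathcal Lu_o=F,\qquad(z+\kappa S)u_o=\mathcal Lu_e .$$
Consider the quadratic form
$$\mathcal Q_z(g)=\langle g,(z+\kappa S)g\rangle+\langle\mathcal Lg,(z+\kappa S)^{-1}\mathcal Lg\rangle .$$
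Eliminating $u_o$ gives $\mathcal Q_z(u_e,g)=\langle F,g\rangle$ for every even $g\in C_c^\infty$.

Approximate $u$ by elements of the core. The identity $\langle w,(z-\mathcal G)w\rangle=\langle w,(z+\kappa S)w\rangle$ shows that they converge in the form norm of $z+\kappa S$. The odd equation then shows that their even parts converge for $\mathcal Q_z$. Thus $u_e$ is the Riesz representative of $F$, and
$$\langle F,u\rangle=\sup_g\langle F,g\rangle^2/\mathcal Q_z(g).$$
As $z\to0$, $\mathcal Q_z(g)\to\mathcal E_\kappa(g)$. Since $S\ge1$ on odd functions, also $\mathcal Q_z\ge\kappa(\kappa+z)^{-1}\mathcal E_\kappa$. This proves the first formula in Eq. (3). Maximizing over $F$ proves the second.

For the larger class of test functions, multiply by a radial cutoff $\chi_n$ at radius $n$ in phase space, and then mollify. Since $\nabla U$ grows at most linearly, $\mathcal L\chi_n$ and $\nabla\chi_n$ are uniformly bounded, and they vanish inside radius $n$. The approximations therefore converge in $L^2$ and for $\mathcal E_\kappa$. ∎

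## Appendix B. Proof of Lemma 3

The calculation is a stationary version of the mixed derivative estimates of Hérau [13] and Villani [14]. We use their regularization theorem: for bounded $\nabla^2U$ and $t>0$, the Langevin semigroup maps $L^2$ into $H^1$, with the canonical weight (Ref. [14], Theorem A.8).

The function $u$ is smooth by hypoellipticity, and
$$u=\int_0^1e^{-zt}e^{t\mathcal G}F\,dt+e^{-z}e^{\mathcal G}u .$$
The integral lies in $H^1$ because the drift is Lipschitz, which gives $|\nabla e^{t\mathcal G}F|\le e^{Ct}e^{t\mathcal G}|\nabla F|$. The last term lies in $H^1$ by regularization. Thus $u_p=\nabla_pu$ and $u_x=\nabla_xu$ belong to $L^2$.

With $\mathcal B=z+\gamma S_L-\mathcal L$, differentiation gives
$$\mathcal Bu_p+\gamma u_p=u_x,\qquad\mathcal Bu_x=\nabla F-\nabla^2U\,u_p .$$
Put $G=\|u_p\|+\|\nabla F\|$. Pairing these equations with $u_p$ and $u_x$, respectively, gives
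$$\gamma\big(\|\nabla_pu_p\|^2+\|u_p\|^2\big)\le G\|u_x\|,\qquad\gamma\|\nabla_pu_x\|^2\le G\|u_x\|. \tag{16}$$
Pairing them in the opposite order and adding cancels the terms containing $\mathcal L$:
$$\|u_x\|^2=(2z+\gamma)\langle u_p,u_x\rangle+2\gamma\langle\nabla_pu_p,\nabla_pu_x\rangle-\langle u_p,\nabla F-\nabla^2U\,u_p\rangle .$$
To justify these pairings, insert the cutoff $\chi_n^2$ of Appendix A. The first two pairings show that $\nabla_pu_p,\nabla_pu_x\in L^2$. All cutoff errors then tend to zero.

By Eq. (16), $\|u_x\|^2\le5G\|u_x\|+G^2$, so $\|u_x\|\le6G$. Since $\|S_Lu\|^2=\|\nabla_pu_p\|^2+\|u_p\|^2$, Eq. (16) gives Eq. (7). ∎

## Appendix C. Proof of Lemma 4

At fixed $y\in[0,y_0]$ we have $\varepsilon=p^2/2-\Delta$ and $1+\Delta\asymp(1+y_0-y)^2$. Direct integration gives
$$\int e^{-|\varepsilon|}\,dp\lesssim(1+\Delta)^{-1/2},\qquad\int_{\varepsilon\ge1}p^2e^{-\varepsilon}\,dp\lesssim(1+\Delta)^{1/2}. \tag{17}$$
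Integrating over $y$ proves the probability bound and the bound on $\|\partial_pu\|$.

Put $B(\varepsilon)=\int_\varepsilon^\infty e^{\varepsilon-t}k(t)\,dt$. Then $|B|\lesssim\min(1,e^\varepsilon)$ and $\partial_p^*B(\varepsilon)=p\,k(\varepsilon)$.

In the even case $\mathcal Lu=c_\ell'\,p\,k(\varepsilon)$, so we take $J=c_\ell'B(\varepsilon)$. The function $c_\ell'$ is $O(1/\ell)$, and it is supported on an interval of length $\ell$ on which $\Delta\asymp\ell^2$. Equation (17) gives $\|J\|^2\lesssim\rho/\ell^2$.

In the odd case $\mathcal Lu=c_\ell'|p|k(\varepsilon)$. Let
$$\vartheta(p)=\operatorname{sign}(p)\sqrt{2/\pi}\;e^{p^2/2}\int_{|p|}^\infty e^{-t^2/2}\,dt .$$
Then $|\vartheta|\le1$, $\vartheta(0^\pm)=\pm1$, and $\partial_p^*\vartheta=\sqrt{2/\pi}$ for $p\ne0$. Take
$$J=c_\ell'\big[\operatorname{sign}(p)B(\varepsilon)-B(-\Delta)\vartheta(p)\big],\qquad j=\sqrt{2/\pi}\;c_\ell'B(-\Delta).$$
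The function $J$ is continuous at $p=0$, and $\mathcal Lu=\partial_p^*J+j$. Since $B(-\Delta)=B(0)e^{-\Delta}$,
$$\|j\|^2\lesssim\rho\int c_\ell'^2e^{-\Delta}\,dy\lesssim\rho e^{-c_1\ell^2}.$$
Differentiating $j$ costs only a factor $O(\ell)$, which is absorbed by decreasing $c_1$. The bound on $J$ follows from the even case and the bound on $j$. ∎

## Appendix D. Proof of Proposition 5

### 1. The potential

Take a scalar coordinate $x$ with momentum $p_x$, and $M$ bath particles $(y_i,p_i)$. For a one-particle function $s$, put
$$Z(s)=M^{-1/2}\sum_i\big(s(y_i,p_i)-\langle s\rangle\big).$$
Note that $\langle f\rangle=0$, and that $\|f\|\lesssim\|f'\|\lesssim1$ by the gap of $V$. Let
$$\zeta=Z(f),\qquad q=M^{-1}\sum_if'(y_i)^2 .$$

The coupling is essentially $x\zeta$, with cutoffs that bound the Hessian. Fix a large absolute constant $\Lambda$ and a parameter $R$, and choose three smooth functions:

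- $\theta(x)=R\tanh(x/R)$.
- An odd $\psi$ with $\psi(t)=t$ for $|t|\le\Lambda R$, $|\psi(t)|\le\min(|t|,2\Lambda R)$, $|\psi'|\le1$, and $|\psi''|\le2/(\Lambda R)$.
- A cutoff $0\le\eta\le1$, equal to 1 up to $\|f'\|^2+1$ and to 0 beyond $\|f'\|^2+2$.

With $\mathbb E_0$ denoting expectation for independent bath particles, define
$$K=\psi(\zeta)\eta(q),\qquad W(t)=\log\mathbb E_0e^{-tK},$$
$$U(x,y)=\frac{x^2}{2T^2}+\sum_iV(y_i)+\theta(x)K(y)+W(\theta(x)). \tag{18}$$
The marginal of $x$ is exactly $N(0,T^2)$. Moreover $W'(\theta)=-\mathbb E[K|x]$ and $W''(\theta)=\operatorname{Var}(K|x)$. The last two terms of Eq. (18) are bounded, so $U$ has a positive gap.

Below, $o(1)$ refers to the limit $M\to\infty$ followed by $R\to\infty$, with $T$, $\sigma$, and $\mathcal S$ fixed. Constants in $O(\cdot)$ may depend on $T$, $\sigma$, and $R$.

### 2. The Hessian and the conditional gap

We have $|\nabla\zeta|^2=q$. The quantities $|\nabla q|$, $\nabla^2q$, and $\nabla^2\zeta$ are $O(M^{-1/2})$, the last two in operator norm. Hence, for large $M$,
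$$|\nabla K|\lesssim1,\qquad\nabla^2K=\psi''\eta\,\nabla\zeta\otimes\nabla\zeta+O(M^{-1/2}).$$
The operator norm of $\theta\nabla^2K$ is therefore $\lesssim1/\Lambda$. Its diagonal entries are $O(M^{-1/2})$, as is the oscillation of $\theta K$ in any single $y_i$.

By bounded perturbation, the law of $y_i$ given all other coordinates has a gap of at least some absolute $c_2>0$. We now use the argument of Helffer and Ledoux [15]. Let $\mathcal D_y$ be the overdamped operator for the law of $y$ given $x$. In Bochner's formula, discard the mixed second derivatives of the test function $\phi$, and apply the one-coordinate gaps to the diagonal terms. This gives
$$\|\mathcal D_y\phi\|^2\ge(c_2-C/\Lambda)\|\nabla_y\phi\|^2,$$
with $C$ absolute. For large $\Lambda$, we obtain
$$\operatorname{Var}(\phi|x)\lesssim\mathbb E\big[|\nabla_y\phi|^2\,\big|\,x\big]. \tag{19}$$

In particular $W''\lesssim1$. Since $|\theta''|\le1/R$ and $|K|\le2\Lambda R$,
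$$|\partial_x^2U|=|T^{-2}+\theta''(K+W')+\theta'^2W''|\lesssim1 .$$
The mixed block of the Hessian is $\theta'\nabla K$, and the bath block was bounded above. Thus $\nabla^2U$ has norm $\lesssim1$.

### 3. The Gaussian limit

At fixed $R$, the law of the bath given $x$ has density $e^{-\theta K-W}$ with respect to the product law. This density is bounded uniformly in $M$ and $x$. Empirical averages of polynomially bounded functions therefore converge to their one-particle means in all conditional moments. By the central limit theorem, the conditional moments of finitely many $Z(s)$ converge to those of a Gaussian law with covariance $\operatorname{Cov}(s,s')$, reweighted by $e^{-\theta\psi(\zeta)}$. Both limits are uniform in $|\theta|\le R$.

Under the unweighted Gaussian law, $\zeta$ has variance $\lesssim1$. For large $\Lambda$, the integral of $e^{R|\zeta|}$ over $|\zeta|>\Lambda R$ is thus $\lesssim e^{-2R^2}$. The normalizing constants of the weights are at least 1 by Jensen's inequality. Replacing $\psi(\zeta)$ by $\zeta$, or $\psi'(\zeta)$ by 1, therefore has an effect that vanishes as $R\to\infty$, even after multiplication by powers of $R$.

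The weight $e^{-\theta\zeta}$ shifts the mean of $Z(s)$ by $-\theta\langle s,f\rangle$. Hence, uniformly in $x$,
$$\mathbb E[Z(s)|x]=-\theta\langle s,f\rangle+o(1),\qquad\operatorname{Cov}(Z(s),Z(s')|x)=\operatorname{Cov}(s,s')+o(1). \tag{20}$$
Also $K=\zeta+o(1)$ and $W'(\theta)=\theta\|f\|^2+o(1)$. Finally,
$$\mathcal LZ(s)=Z(\mathcal Ls)-\theta M^{-1/2}\sum_i\partial_iK\,\partial_ps(y_i,p_i)=Z(\mathcal Ls)-\theta\langle f',\partial_ps\rangle+o(1). \tag{21}$$
The random errors here are small in conditional $L^2$, uniformly in $x$.

The operator $S$ acts on each summand of $Z(s)$ as the one-particle operator, for every partition into blocks. After their Maxwell averages are subtracted, the summands are orthogonal given the positions. The squared $\pm$ norms of these sums, conditional on $x$, therefore converge to the corresponding one-particle norms, uniformly in $x$.

### 4. Lower bounds

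Let $F_1=V$ if $F=U$, and $F_1=p^2/2+V$ if $F=H$. Up to an additive constant, $F/\sqrt M=Z(F_1)+o(1)$ in $L^2$. Since $\theta\to x$ in $L^2$, Eq. (20) gives
$$\operatorname{Var}F/M\to\operatorname{Var}F_1+T^2\langle V,f\rangle^2\asymp1 .$$
We use three test functions in Eq. (3).

For $g=x$, we have $\mathcal E_\kappa(g)=1/\kappa$ and $\operatorname{Cov}(F/\sqrt M,x)\to-T^2\langle V,f\rangle$. For $g=H$, we have $\mathcal E_\kappa(g)\le\kappa(M+1)$ and $\operatorname{Cov}(F,H)\ge\operatorname{Var}U\gtrsim M$. These two choices prove Eq. (13).

For $g=Z(s)$ with $s\in\mathcal S$, parity gives $\langle f',\partial_ps\rangle=0$. By Eq. (21), $\mathcal E_\kappa(g)\to\mathcal E_\kappa(s)$ uniformly for $T^{-2}\le\kappa\le1$. Furthermore,
$$\operatorname{Cov}(F/\sqrt M,g)\to\operatorname{Cov}(F_1,s)+T^2\langle V,f\rangle\langle s,f\rangle\gtrsim T\langle s,f\rangle .$$
The last step uses $\operatorname{Cov}(F_1,s)\ge-\langle F_1\rangle\langle s\rangle$, together with $\langle F_1\rangle\lesssim1$ and $\langle s\rangle\le\langle s,f\rangle$. This proves Eq. (14).

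### 5. Upper bound

Put $P=p_x+\theta'Z(\sigma)$. Integration by parts gives
$$\langle f',\partial_p\sigma\rangle=\langle\mathcal Lf,\sigma\rangle=-\|f\|^2 .$$
Equation (21) then gives $\mathcal LZ(\sigma)=\zeta-Z(r)+\theta\|f\|^2+o(1)$. On the other hand, $\mathcal Lp_x=-x/T^2-\theta'(K+W')$. The bath forces cancel in $\mathcal LP$, and $\theta''p_xZ(\sigma)=o(1)$. Thus
$$\mathcal LP=-x/T^2-\theta'Z(r)+e,\qquad\sup_x\mathbb E[e^2|x]=o(1). \tag{22}$$
For every test function $\chi(x)$, we have $\langle\chi,\mathcal LP\rangle=-\langle\chi'\rangle=-\langle\chi,x\rangle/T^2$. Since $\mathbb E[Z(r)|x]=0$, it follows that $\mathbb E[e|x]=0$ exactly.

Let $g\in C_c^\infty$ be even, and put $a=\|g\|_+$, $b=\|\mathcal Lg\|_-$, and $\bar g=\mathbb E[g|x]$. Lemma 2 and Eq. (19) give
$$\|g-\bar g\|\lesssim a+b. \tag{23}$$
For $\Phi=\bar g-\langle g\rangle$, solve $h'-xh/T^2=\Phi$ by expansion in Hermite polynomials of $x/T$. The solution satisfies $\|h\|\le T\|\Phi\|$ and $\|h'\|\le\|\Phi\|$. By Eq. (22),
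$$\mathcal L(hP)=\Phi+h'\big(p_x^2-1+\theta'p_xZ(\sigma)\big)-h\theta'Z(r)+he .$$

Pair this identity with $g$. The first term on the right gives $\|\Phi\|^2$. For large $R$ and $M$, the other pairings are bounded as follows.

- The left-hand side is at most $b\|hP\|_+\lesssim bT(1+\|\sigma\|_+)\|\Phi\|$.
- The second term on the right has zero Maxwell average, and contributes $\lesssim a(1+\|\sigma\|)\|\Phi\|$.
- The third contributes $\lesssim aT(\|r\|_-+o(1))\|\Phi\|$.
- The fourth equals $\langle g-\bar g,he\rangle$, and is $\lesssim o(1)\,T(a+b)\|\Phi\|$.

Choose $R$, and then $M$, so that these $o(1)$ terms are at most $1/T$. The choice does not depend on $g$. Using Eq. (23), we obtain
$$\operatorname{Var}g\lesssim\big(1+\|\sigma\|^2+T^2\|r\|_-^2\big)a^2+T^2\big(1+\|\sigma\|_+^2\big)b^2 .$$
Lemma 1 gives Eq. (12). ∎
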